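\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumptions}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\co}{\operatorname{co}}
\newcommand{\di}{\operatorname{d}}
\newcommand{\dH}{\di_H}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

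\begin{document}

\title[Reachable sets propagated by supporting points]{Reachable Sets of Linear Control Systems Propagated by Supporting Points: Sharp Worst-Case Error Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The algorithm of Baier and Le for the minimum time function of a linear control system advances a polytope over $K$ time intervals. After each of them it keeps only the supporting points for a fixed $\varepsilon$-net of directions. We determine how the errors of these reductions accumulate on a bounded time horizon. In every dimension the total error is $O(\min\{\varepsilon\sqrt K,\sqrt\varepsilon\})$, so that convergence needs no coupling of $K$ and $\varepsilon$. In the plane it is $O(\varepsilon)$ uniformly in $K$, provided that the selected supporting points are extreme points. In every dimension $n\ge3$ the first bound is attained, under the same selection rule, by a time-invariant system with a suitable target and suitable directions. Hence a set-valued method of order $p\ge1$ with step size $h$, $\varepsilon=h^p$ and such a reduction after every step keeps its order in the plane and has the worst-case order $p-\frac12$ for $n\ge3$.
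\end{abstract}
\maketitle

\section{Introduction}

The reachable sets of a linear control system with convex data are convex. If they are computed backwards from the target and expand strictly, their boundaries are the level sets of the minimum time function. Each of these sets arises from an earlier one by a linear map and a Minkowski addition. The representation of the set grows with every addition, so a numerical method usually has to simplify it from time to time. When the simplified set enters the next step, its error is passed on and new errors are added. This is known as the wrapping effect.

There are two main ways to deal with it. The first one controls the simplification, as in the zonotope methods of \cite{Kuhn,WKBA}. The second one never feeds a simplified set back into the recursion. For instance, the support function of the whole Minkowski sum can be evaluated direction by direction \cite{BLem,GLM,LG}, or the directions can be moved with the adjoint equation \cite{Var}. Polytopes with fixed facet normals are analyzed in \cite{EGR} for strictly stable systems, and inner approximations by zonotopes in \cite{SL}.

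Baier and Le \cite{BL1,BL2,BL3} construct the minimum time function from inner approximations of the reachable sets at $K$ times. They fix a finite set of directions at Hausdorff distance at most $\varepsilon$ from the unit sphere. In \cite[Algorithm~3.4]{BL1} one supporting point per direction is kept at each of the $K$ times, and the computation continues from these points. The absence of a wrapping effect is one of their reasons for using supporting points. Their algorithm, however, does feed the reduced polytope back, and the drift turns this polytope against the fixed directions. A vertex discarded now may be needed later.

One reduction causes an error $O(\varepsilon)$ by \cite[Proposition~3.4]{BBCG}. The same order is stated for the whole algorithm in \cite[Proposition~3.5]{BL1}, without specifying how the constant depends on $K$. But $K$ has to tend to infinity if the level sets are to resolve the minimum time function. Adding up the single errors gives $O(K\varepsilon)$, and we know of no better bound in the literature. For a method of order $p$ with step size $h$, the choice $\varepsilon\sim h^p$ made in \cite{BL1} and $K\sim1/h$, this bound loses one full order. For Euler's method it does not even give convergence. So we ask how the error of this algorithm really depends on the number of reductions.

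In this article we answer the question up to constant factors, in the worst case over targets and directions. On a bounded time horizon the accumulated error is always $O(\min\{\varepsilon\sqrt K,\sqrt\varepsilon\})$ (Theorem~\ref{thm:general}). Suppose in addition that extreme points are selected whenever a supporting point is not unique. Then the errors do not accumulate at all in the plane, where all examples of \cite{BL2} are computed: the bound $O(\varepsilon)$ holds uniformly in $K$ (Theorem~\ref{thm:plane}). From dimension three on, the general bound is attained (Theorem~\ref{thm:lower}). The example has a fixed time-invariant system, one target for a whole sequence of discretizations, and a locally Lipschitz minimum time function. Its target and its directions are made for the purpose, and we claim no lower bound for any particular standard grid on the sphere.

The general bound has the same form as the error estimates for monotone and semi-Lagrangian schemes for Hamilton--Jacobi equations \cite{CL,FF}. Our test with large balls plays the role of the quadratic penalty in \cite{CL}. The reduction is not monotone with respect to inclusion, though, so the comparison principle used there is not available. The planar result has a different reason. Edges of a convex polygon can merge but cannot overtake each other, and we exploit this by a martingale argument.

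Section~2 fixes the notation, restates the algorithm and rewrites it in moving coordinates. Section~3 treats, in this order, the general estimate, the planar case, the lower bound and the consequences for the minimum time function.

\section{Preliminaries}

We write $\cC(\R^n)$ for the nonempty, convex, compact subsets of $\R^n$, $S_{n-1}$ for the unit sphere and $B_r(x)$ for closed balls. The Euclidean and the spectral norm are denoted by $\norm\cdot$, the distance of a point to a set by $\di$, the Hausdorff distance by $\dH$, and the support function by $\delta^*(l,Z)=\max_{y\in Z}\scal ly$. A maximizer is a \emph{supporting point} of $Z$ in the direction $l$. We call $Z\in\cC(\R^n)$ \emph{strongly convex with radius $r$} if $Z\subset B_r(y-rl)$ whenever $y$ is a supporting point in a direction $l\in S_{n-1}$.

\begin{Definition}
A finite set $L\subset S_{n-1}$ is an \emph{$\varepsilon$-net} if $\dH(S_{n-1},L)\le\varepsilon$. An \emph{$L$-reduction} of $Z\in\cC(\R^n)$ is a polytope $P=\co\{y_l\colon l\in L\}$, where $y_l$ is a supporting point of $Z$ in the direction $l$. The reduction is \emph{extremal} if all $y_l$ are extreme points of $Z$.
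\end{Definition}

A reduction is extremal if the supporting points are unique, or if ties are broken lexicographically. Every $L$-reduction satisfies
\begin{equation}\label{eq:keep}
P\subset Z,\qquad \delta^*(l,P)=\delta^*(l,Z)\quad\text{for all } l\in L.
\end{equation}
If $z+w$ with $z\in Z$, $w\in W$ is a supporting point of $Z+W$, then $z$ and $w$ are supporting points of $Z$ and $W$ in the same direction. If $z+w$ is extreme, so are $z$ and $w$.

For $Z\in\cC(\R^2)$ the perimeter is given by Cauchy's formula
\[
\per Z=\int_{S_1}\delta^*(l,Z)\,dl .
\]
It is additive under Minkowski sums and at most $\pi\diam Z$. The boundary of a segment is understood to be traversed twice, so a segment has two opposite edges.

As in \cite{BL1} we work with the time-reversed system
\begin{equation}\label{eq:system}
\dot y(t)\in A(t)y(t)+B(t)U,\qquad y(0)\in\cS ,
\end{equation}
with locally integrable matrices $A(\cdot)$, $B(\cdot)$, a control set $U\in\cC(\R^m)$ and a target $\cS\in\cC(\R^n)$. Its reachable set at time $t$ is $\cR(t)$, and we put $T(y)=\inf\{t\ge0\colon y\in\cR(t)\}$. For time-invariant data this is the minimum time to steer $y$ into $\cS$ with the original dynamics. The reachable sets are \emph{strictly expanding} if $\cR(s)$ lies in the interior of $\cR(t)$ for $s<t$.

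Let $t_i=it_f/K$, $i=0,\dots,K$. The exact sets $\cR(t_i)$, and also their time discretizations in \cite[Sec.~3.1]{BL1}, obey a recursion
\begin{equation}\label{eq:semi}
R_0=\cS,\qquad R_i=\Phi_iR_{i-1}+V_i\quad(i=1,\dots,K).
\end{equation}
Here $\Phi_i$ is the exact or approximate fundamental matrix over $[t_{i-1},t_i]$. The set $V_i$ is Aumann's integral over this interval or a set-valued quadrature, possibly with a polytope in place of $U$. We need only the following properties.

\begin{Assumption}\label{ass}\mbox{}
\begin{enumerate}
\item[(i)] $\cS,V_1,\dots,V_K\in\cC(\R^n)$.
\item[(ii)] The matrices $\Phi_i$ are invertible and
\[
\sum_{i=1}^K\max\{\norm{\Phi_i-I},\norm{\Phi_i^{-1}-I}\}\le a .
\]
\item[(iii)] $L$ is an $\varepsilon$-net.
\end{enumerate}
\end{Assumption}

\begin{Remark}
For exact fundamental matrices (ii) holds with $a=\exp\big(\int_0^{t_f}\norm{A(t)}\,dt\big)-1$. Suppose instead that the $\Phi_i$ are products of one-step matrices $I+O(h)$, as in Euler's or Heun's method with bounded $A(\cdot)$ and small step size $h$. Then $a$ can again be chosen independently of $h$ and $K$.
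\end{Remark}

In this notation, steps 1--4 of \cite[Algorithm~3.4]{BL1} take the following form.

\begin{Algorithm}\label{alg}
Let $P_0$ be an $L$-reduction of $\cS$. For $i=1,\dots,K$ let $P_i$ be an $L$-reduction of $\Phi_iP_{i-1}+V_i$.
\end{Algorithm}

The value $t_i$ is then assigned to the boundary of $P_i$, and these values are interpolated. Clearly $P_i\subset R_i$. We state our estimates for $\dH(P_K,R_K)$. They apply to every earlier index as well, since Assumptions~\ref{ass} remain valid if the recursion is stopped earlier.

It is convenient to let the directions move instead of the sets.

\begin{Definition}
Let $W_0,\dots,W_K\in\cC(\R^n)$ and let $L_0,\dots,L_K$ be $\varepsilon$-nets. Put $Q_{-1}=\{0\}$ and let $Q_i$ be an $L_i$-reduction of $Q_{i-1}+W_i$ for $i=0,\dots,K$. We call this an \emph{$\varepsilon$-chain}. Its \emph{sum} and its \emph{length} are
\[
R=W_0+\dots+W_K,\qquad \Lambda=\sum_{i=1}^K\dH(L_{i-1},L_i).
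\]
\end{Definition}

\begin{Proposition}\label{prop:frame}
Let Assumptions~\ref{ass} hold and put $\kappa=2e^{2a}$. For every run of Algorithm~\ref{alg} there is a $\kappa\varepsilon$-chain with $Q_K=P_K$, $R=R_K$ and $\Lambda\le\kappa\min\{K\varepsilon,a\}$. Its reductions are extremal if those of the algorithm are.
\end{Proposition}

\begin{proof}
Let $\Psi_i=\Phi_K\cdots\Phi_{i+1}$, $\Psi_K=I$ and $M_i=(\Psi_i^{-1})^\top$. We set
\[
Q_i=\Psi_iP_i,\quad W_0=\Psi_0\cS,\quad W_i=\Psi_iV_i\ (i\ge1),\quad
L_i=\Big\{\frac{M_il}{\norm{M_il}}\colon l\in L\Big\}.
\]
Since $\scal{M_il}{\Psi_iy}=\scal ly$, the set $Q_i$ is an $L_i$-reduction of $Q_{i-1}+W_i$. Extreme points are preserved by $\Psi_i$, and $R=R_K$ by \eqref{eq:semi}.

We have $\norm{M_i^{\pm1}}\le e^a$, and the normalizations of two nonzero vectors $u,v$ have distance at most $2\norm{u-v}/\norm u$. Therefore $L_i$ is a $\kappa\varepsilon$-net, which also gives $\dH(L_{i-1},L_i)\le\kappa\varepsilon$. From $M_{i-1}=M_i(\Phi_i^{-1})^\top$ we get in the same way $\dH(L_{i-1},L_i)\le\kappa\norm{\Phi_i^{-1}-I}$. Summing over $i$ bounds $\Lambda$.
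\end{proof}

\section{Accumulation of the space discretization error}

\subsection{Error estimate in arbitrary dimension}

We first follow a quantity which behaves better than the Hausdorff distance, namely the distance from a given point to the farthest point of a set.

\begin{Lemma}\label{lem:far}
Consider an $\varepsilon$-chain and put $\eta=\varepsilon^2+2\varepsilon\Lambda$. For all $x\in R$ and $q\in\R^n$ there is $y\in Q_K$ with
\[
\norm{y-q}\ge(1-\eta)\norm{x-q}.
\]
\end{Lemma}

\begin{proof}
We may assume $\eta<1$, hence $\varepsilon<1$. Define $g_i(z)=\max_{l\in L_i}\scal lz$. For a unit vector $z$ we have $g_i(z)=1-\frac12\di(z,L_i)^2\ge\frac12$. With $\lambda_i=\dH(L_{i-1},L_i)$ it follows that
\[
g_{i-1}(z)-g_i(z)=\tfrac12\big(\di(z,L_i)^2-\di(z,L_{i-1})^2\big)\le\varepsilon\lambda_i\le2\varepsilon\lambda_i\,g_{i-1}(z).
\]
By homogeneity, $g_i\ge(1-2\varepsilon\lambda_i)g_{i-1}$ on $\R^n$.

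Write $x=w_0+\dots+w_K$ with $w_i\in W_i$, and let
\[
q_i=q-\sum_{j>i}w_j,\qquad
G_i=\max_{y\in Q_i}g_i(y-q_i)=\max_{l\in L_i}\big(\delta^*(l,Q_i)-\scal l{q_i}\big).
\]
By \eqref{eq:keep}, $G_i$ does not change if $Q_i$ is replaced by $Q_{i-1}+W_i$. This set contains $Q_{i-1}+w_i$. Thus $G_0\ge g_0(x-q)\ge(1-\varepsilon^2)\norm{x-q}$, and for $i\ge1$
\[
G_i\ge\max_{y\in Q_{i-1}}g_i(y-q_{i-1})\ge(1-2\varepsilon\lambda_i)G_{i-1}.
\]
Hence $G_K\ge(1-\eta)\norm{x-q}$, and $g_K\le\norm\cdot$ gives the claim.
\end{proof}

\begin{Theorem}\label{thm:general}
Let Assumptions~\ref{ass} hold and put $E=\varepsilon^2+2\varepsilon\min\{K\varepsilon,a\}$. Every run of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:general}
\dH(P_K,R_K)\le3e^{2a}\diam(R_K)\sqrt E .
\end{equation}
Moreover, if $R^*$ is strongly convex with radius $r>0$, then
\begin{equation}\label{eq:strong}
\dH(P_K,R^*)\le16e^{4a}rE+5\dH(R_K,R^*).
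\end{equation}
\end{Theorem}

\begin{proof}
By Proposition~\ref{prop:frame}, the conclusion of Lemma~\ref{lem:far} holds for $P_K\subset R_K$ with $\eta=4e^{4a}E$. Let $D=\diam R_K$ and assume $d=\dH(P_K,R_K)>0$. There are $x\in R_K$ and $l\in S_{n-1}$ with
\begin{equation}\label{eq:separate}
\scal l{y-x}\le-d\quad\text{for all }y\in P_K .
\end{equation}
We apply the lemma with $q=x-\rho l$, $\rho>0$, and obtain $y\in P_K$ with
\[
\rho^2(1-2\eta)\le\norm{y-x+\rho l}^2\le D^2-2\rho d+\rho^2 .
\]
So $d\le D^2/(2\rho)+\rho\eta$. The choice $\rho=D/\sqrt{2\eta}$ gives $d\le D\sqrt{2\eta}$ and proves \eqref{eq:general}.

For \eqref{eq:strong} let $d_0=\dH(R_K,R^*)$. Take any $l\in S_{n-1}$, the supporting point $x^*$ of $R^*$ in this direction, and $q=x^*-2rl$. Some point of $R_K$ has distance at least $2r-d_0$ from $q$. Hence there are $y\in P_K$ and $y^*\in R^*$ with $\norm{y-y^*}\le d_0$ and $\norm{y^*-q}\ge2r-s$, where $s=2r\eta+2d_0$. Strong convexity says $\norm{y^*-x^*}^2\le2r\scal l{x^*-y^*}$. Therefore
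\[
4r^2-4rs\le\norm{y^*-q}^2\le4r^2-2r\scal l{x^*-y^*}.
\]
This yields $\delta^*(l,R^*)-\delta^*(l,P_K)\le2s+d_0=4r\eta+5d_0$. The opposite difference is at most $d_0$, because $P_K\subset R_K$.
\end{proof}

\begin{Remark}
The constants do not depend on the dimension. The proof shows that what matters is the distance $\Lambda$ which the net travels relative to the sets. If the directions are transported by the adjoint equation, then $\Lambda=0$ and we recover the known absence of accumulation for that approach, cf.~\cite{Var}.
\end{Remark}

\subsection{Error estimate in the plane}

An extremal reduction of a polygon replaces certain runs of consecutive edges by their vector sums. If we trace an edge of the last polygon back in time, we obtain a tree whose generations are ordered by slope. The next lemma shows that such a tree cannot spread, however deep it is.

\begin{Lemma}\label{lem:tree}
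Consider a finite rooted tree with root $o$ in which each node $u$ has a mass $m(u)>0$ and a position $s(u)\in\R$. Let $\beta>0$ and assume:
\begin{enumerate}
\item[(a)] The mass of an inner node is the total mass of its children, and its position is the mass-weighted mean of their positions.
\item[(b)] The positions of two children of the same node differ by at most $\beta$.
\item[(c)] If $u\ne u'$ are inner nodes of equal depth with $s(u)\le s(u')$, then $s(v)\le s(v')$ for all children $v$ of $u$ and $v'$ of $u'$.
\end{enumerate}
Then
\[
\sum_{u\text{ leaf}}m(u)\big(s(u)-s(o)\big)^2\le164\,\beta^2m(o).
\]
\end{Lemma}

\begin{proof}
Let $u_0=o,u_1,u_2,\dots$ be the random path which passes from an inner node $u$ to its child $v$ with probability $m(v)/m(u)$. It reaches a leaf at a bounded time $\zeta$ and stays there. By (a) and (b), $X_k=s(u_k)$ is a martingale with increments of modulus at most $\beta$. Let
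\[
J_k=\sum_{j<k}\Ex\big[(X_{j+1}-X_j)^2\mid u_j\big].
\]
Since $\Ex(X_\zeta-X_0)^2=\Ex J_\zeta$, we have to show $\Ex J_\zeta\le164\beta^2$.

\emph{Step 1: two paths stay close until one of them ends.}
Take an independent copy of the path, marked by primes. Put $Z_k=X_k-X_k'$ and $\tau=\min\{\zeta,\zeta'\}$. Let $\sigma$ be the first time with $u_\sigma\ne u'_\sigma$. If $\sigma=\infty$, then $Z$ vanishes identically. Otherwise $\sigma\le\tau$ and $|Z_\sigma|\le\beta$. Let $\vartheta=1$ if $Z_\sigma\ge0$ and $\vartheta=-1$ if not. For $\sigma\le k<\tau$ the nodes $u_k,u_k'$ are distinct inner nodes of depth $k$. So (c) gives $\vartheta Z_k\ge0$ for $\sigma\le k\le\tau$ by induction. Optional stopping for the martingale $Z$ yields
\begin{equation}\label{eq:close}
\Ex|Z_\tau|=\Ex[\vartheta Z_\tau;\ \sigma<\infty]=\Ex[\vartheta Z_\sigma;\ \sigma<\infty]\le\beta .
\end{equation}

\emph{Step 2: a bound in probability.}
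Let $\tau_1$ be the minimum of $\tau$ and the first time with $|Z_k|\ge8\beta$. Then $|Z_{\tau_1}|\le10\beta$. As $|Z|$ is a submartingale, \eqref{eq:close} gives $\Ex|Z_{\tau_1}|\le\beta$. Hence $\Pro(\tau_1<\tau)\le\frac18$. By independence, $Z^2-J-J'$ is a martingale. By symmetry,
\[
2\,\Ex J_{\tau_1}=\Ex Z_{\tau_1}^2\le10\beta^2 ,
\]
so that $\Pro(J_{\tau_1}>40\beta^2)\le\frac18$. Finally $\Pro(\tau<\zeta)=\Pro(\zeta'<\zeta)\le\frac12$. Outside these three events we have $J_\zeta=J_{\tau_1}\le40\beta^2$. Thus
\begin{equation}\label{eq:prob}
\Pro(J_\zeta>40\beta^2)\le\tfrac34 .
\end{equation}

\emph{Step 3: restart.}
The subtree below any node also satisfies (a)--(c). Let $M<\infty$ be the largest value of $\Ex J_\zeta$ over all these subtrees, and consider one which attains it. Stop the path when $J_k$ exceeds $40\beta^2$ for the first time. At this time $J_k\le41\beta^2$, and the conditional expectation of the remaining increase is at most $M$. By \eqref{eq:prob}, $M\le41\beta^2+\frac34M$, that is, $M\le164\beta^2$.
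\end{proof}

\begin{Proposition}\label{prop:plane}
There is an absolute constant $C$ such that every $\varepsilon$-chain in $\R^2$ with extremal reductions satisfies
\[
\per R-\per Q_K\le C\varepsilon^2\per R,\qquad \dH(Q_K,R)\le C\varepsilon\diam R .
\]
\end{Proposition}

\begin{proof}
Since $Q_K\subset R$, we may assume that $\varepsilon$ is below a small absolute constant. The angle between consecutive directions of any $L_i$ is at most $\alpha=4\varepsilon\le\pi/12$.

\emph{Step 1: the forest of edges.}
Edges of polygons are regarded as nonzero vectors, oriented counterclockwise. Fix $i$ and number the directions $l_\nu$ of $L_i$ cyclically in counterclockwise order. Let $I_\nu$ be the closed arc from $l_\nu$ to $l_{\nu+1}$, rotated by $+\pi/2$. The selected points are $y_\nu=z_\nu+w_\nu$, where $z_\nu$ and $w_\nu$ are extreme supporting points of $Q_{i-1}$ and $W_i$ in the direction $l_\nu$.

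As the $y_\nu$ are extreme, the edges of $Q_i$ are exactly the nonzero vectors
\[
y_{\nu+1}-y_\nu=(z_{\nu+1}-z_\nu)+(w_{\nu+1}-w_\nu).
\]
The vertices $z_\nu$ divide the edges of $Q_{i-1}$ into consecutive, possibly empty runs. The \emph{children} of $y_{\nu+1}-y_\nu$ are defined to be the edges in the run from $z_\nu$ to $z_{\nu+1}$, together with $w_{\nu+1}-w_\nu$ if this vector is not zero. The latter is a leaf. All children have their direction in $I_\nu$. So their sum is nonzero whenever there is a child, and its direction lies in $I_\nu$ as well.

In this way we get a finite forest whose roots are the edges of $Q_K$ and in which every inner node is the sum of its children. The boundary arc of $W_i$ from $w_\nu$ to $w_{\nu+1}$ has its tangent directions in $I_\nu$. Its length is therefore at most $\norm{w_{\nu+1}-w_\nu}/\cos(\alpha/2)$. Summing over $\nu$ and $i$ gives
\begin{equation}\label{eq:leaves}
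\sum_{u\text{ leaf}}\norm u\ge\cos(\alpha/2)\sum_{i=0}^K\per W_i=\cos(\alpha/2)\per R .
\end{equation}

\emph{Step 2: the loss of length.}
Let $\ell(u)$ be the total length of the leaves in the subtree with root $u$. Let $M\ge1$ be the maximum of $\ell(u)/\norm u$ over all nodes, attained at $o$. Rotate the plane so that $o=(\norm o,0)$. Descending from $o$, we turn every node which makes an angle of at least $\pi/4$ with $o$ into a leaf. All nodes of the resulting tree make an angle of at most $\pi/3$ with $o$. We write them as $u=m(u)\,(1,s(u))$ with $m(u)>0$.

Condition (a) of Lemma~\ref{lem:tree} expresses that a node is the sum of its children. Condition (b) holds with $\beta=4\alpha$, since $\tan'\le4$ on $[-\pi/3,\pi/3]$. Two distinct inner nodes of equal depth are distinct edges of the same polygon $Q_i$. They have different slopes and belong to different arcs $I_\nu$. These arcs have disjoint interiors, lie within the angle $\pi/3$ of $o$ and contain the directions of the respective children. This proves (c).

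Thus $\sum m(u)s(u)^2\le\chi\norm o$ with $\chi=164\beta^2$, where the sum runs over the leaves of the truncated tree. An original leaf has $\ell(u)=\norm u\le m(u)(1+s(u)^2/2)$. A new leaf has $|s(u)|\ge1$, hence $\ell(u)\le M\norm u\le\sqrt2\,Mm(u)s(u)^2$. Summation gives
\[
M\norm o=\ell(o)\le(1+2\chi M)\norm o ,
\]
so $1/M\ge1-2\chi$. We apply this to the roots of the forest and use \eqref{eq:leaves}:
\[
\per Q_K\ge(1-2\chi)\cos(\alpha/2)\per R .
\]
Since $\chi=O(\varepsilon^2)$, the first assertion follows.

\emph{Step 3: the Hausdorff distance.}
Let $0<d=\dH(Q_K,R)\le D=\diam R$. Choose $x\in R$ and $l$ as in \eqref{eq:separate}, with $Q_K$ in place of $P_K$. If the unit vector $l'$ makes the angle $\theta\in[-\pi/2,\pi/2]$ with $l$, then
\[
\delta^*(l',R)-\delta^*(l',Q_K)\ge d\cos\theta-D|\sin\theta| .
\]
The left-hand side is nonnegative for all $l'$. Integration over $|\theta|\le\arctan(d/D)$ gives
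\[
\per R-\per Q_K\ge2\big(\sqrt{D^2+d^2}-D\big)\ge\frac{d^2}{2D}.
\]
Together with the first assertion and $\per R\le\pi D$, this proves the second one after enlarging $C$.
\end{proof}

\begin{Theorem}\label{thm:plane}
Let $n=2$, let Assumptions~\ref{ass} hold and let all reductions in Algorithm~\ref{alg} be extremal. Then, with an absolute constant $C$ and for every $K$,
\[
\dH(P_K,R_K)\le Ce^{2a}\diam(R_K)\,\varepsilon .
\]
\end{Theorem}

\begin{proof}
Apply Proposition~\ref{prop:plane} to the chain from Proposition~\ref{prop:frame}.
\end{proof}

\begin{Remark}
Proposition~\ref{prop:plane} needs no bound on $\Lambda$, but it does need extremal reductions. Let $W_0$ be a regular $N$-gon and $W_i=\{0\}$ for $i\ge1$. In each step use the edge normals of the current polygon as directions and select the midpoints of the edges. Then the circumradius is multiplied by $\cos(\pi/N)$ every time, and the polygons shrink to a point.
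\end{Remark}

\subsection{Sharpness in dimension three and higher}

In the plane a point which lies behind an edge is lost at once. A third dimension can keep many layers of such points alive, because they remain visible from tilted directions. We arrange these layers so that the algorithm removes them one after the other.

Let $n\ge3$ and write $y=(x,w,v,z)$ with $x,w,z\in\R$ and $v\in\R^{n-3}$. The component $v$ is absent for $n=3$. With $e_n=(0,0,0,1)$ we consider \eqref{eq:system} for
\begin{equation}\label{eq:example}
Ay=x\,e_n,\quad B=I,\quad U=\{|x|+|w|+\norm v_1+\tfrac13|z|\le1\},\quad t_f=1 .
\end{equation}
Since $A^2=0$, Euler's and Heun's method reproduce $e^{At}=I+tA$. We take
\begin{equation}\label{eq:quadr}
\Phi_i=e^{A/K},\qquad V_i=\int_{[t_{i-1},t_i]}e^{A(t_i-s)}U\,d\mu_i(s).
\end{equation}
Here $\mu_i$ is Lebesgue measure or any quadrature rule with nonnegative weights of sum $1/K$. Assumption~\ref{ass}(ii) holds with $a=1$.

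For $y\in[-1,1]^n$ the vector $-Ay$ lies in a fixed compact subset of the interior of $U$. So every target $\cS\subset[-1,1]^n$ satisfies $\cR(s)\supset\cS+B_{cs}(0)$ for $0<s\le1$ and some $c>0$. Consequently $\cR(t+s)\supset\cR(t)+e^{At}B_{cs}(0)$. Thus the reachable sets are strictly expanding, and $T$ is locally Lipschitz where it is finite.

\begin{Theorem}\label{thm:lower}
For each $n\ge3$ there is $k_0$ with the following property. Let integers $K_k\ge1$ and numbers $0<\varepsilon_k\le2^{-k}$ be given for $k\ge k_0$, and put
\[
\Delta_k=\tfrac1{4800}\min\{\varepsilon_k\sqrt{K_k},\sqrt{\varepsilon_k}\}.
\]
Then there are a single convex compact target $\cS\subset[-1,1]^n$ and $\varepsilon_k$-nets $L^{(k)}$ such that, for all $k\ge k_0$, every run of Algorithm~\ref{alg} for \eqref{eq:example}, \eqref{eq:quadr} with $K=K_k$, $L=L^{(k)}$ and extremal reductions satisfies:
\begin{enumerate}
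\item[(i)] $\dH(P_K,R_K)\ge\Delta_k$ and $\dH(P_K,\cR(1))\ge\Delta_k$.
\item[(ii)] There is $y\in\partial P_K$ with $T(y)\le t_K-\Delta_k$.
\end{enumerate}
If $K_k\le1/\varepsilon_k$, then $L^{(k)}$ has at most $C_n\varepsilon_k^{1-n}$ elements, where $C_n$ depends only on $n$.
\end{Theorem}

\begin{proof}
\emph{Step 1: a face for each $k$.}
We start from the set
\[
\cS_0=\co\big\{(x,w,v,-w^2)\colon |x|\le1,\ \norm v_\infty\le1,\ w\in\{0,1,\tfrac12,\tfrac13,\dots\}\big\}.
\]
Fix $k$, write $\varepsilon=\varepsilon_k$, $K=K_k$, and let $[\frac1{k+1},\frac1k]=[\bar w-b,\bar w+b]$. Then $b=\frac1{2k(k+1)}\le\frac14$. We use the local coordinates
\[
(x,\ w-\bar w,\ v,\ z+2\bar ww-\bar w^2+b^2)
\]
and call them $(x,w,v,z)$ again. This affine change commutes with $e^{At}$, and its linear part fixes $e_n$. The parabola becomes $z=b^2-w^2$, and $\cS_0$ has the face
\[
F=[-1,1]\times[-b,b]\times[-1,1]^{n-3}\times\{0\}.
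\]
We refer to the vertices of $F$ as \emph{corners}. Define
\[
C_b=\{z\le-b(|x|+|w|+\norm v_1)\},\qquad N=F+C_b .
\]
Directions are treated as linear functionals up to positive factors and are written as $l=(\xi,\lambda,\eta,\zeta)$. The change of coordinates does not affect $\xi$ and $\zeta$. We call $l$ \emph{steep} if it can be scaled to $(\xi,\lambda,\eta,1)$ with $|\xi|,|\lambda|,\norm\eta_\infty<b$. A steep direction attains its maximum on $C_b$ only at $0$.

\emph{Step 2: the layers.}
Let $m=\lceil\varepsilon K\rceil$ and $J=\lfloor K/m\rfloor\ge1$. Since $t_m\ge\varepsilon$, the quotient $t_m/\gamma$ covers an interval of length at least $1$ as $\gamma$ runs through $[\varepsilon/2,\varepsilon]$. Choose $\gamma$ in this range with
\begin{equation}\label{eq:phase}
\frac{t_m}\gamma\in\frac K{2K+1}+\Z ,
\end{equation}
and put
\[
\sigma=\frac\gamma{2m(2K+1)},\qquad H=\gamma\sqrt J .
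\]
Then $\gamma$ and all $t_i$ belong to $2\sigma\Z$. If $t_i\in\gamma\Z$, then $it_m/\gamma\in\Z$, so $2K+1$ divides $i$. Hence $t_0,\dots,t_K$ are distinct modulo $\gamma$. From $\frac14\min\{K,1/\varepsilon\}\le J\le1/\varepsilon$ we get
\begin{equation}\label{eq:H}
1200\,\Delta_k\le H\le\sqrt\varepsilon .
\end{equation}
We take $k_0$ so large that $8H<b^2$.

For $c\in\sigma\Z$ define the depth
\[
d(c)=\begin{cases}\dfrac{jH}{400J}&\text{if }c\in t_{jm}+\gamma\Z\text{ with }j\in\{0,\dots,J\},\\[2ex]
\dfrac H{400}&\text{otherwise.}\end{cases}
\]
Let $\Gamma=\Gamma_k$ consist of the points
\[
p_c=\Big(\frac c{4H},\ \frac{b\,d(c)}H,\ 0,\ 4H-\frac{c^2}{8H}-d(c)\Big),\qquad c\in\sigma\Z,\ |c|\le2H .
\]
They satisfy $|x|\le\frac12$, $|w|\le\frac b2$ and $0<z\le4H\le b^2-w^2$. For $l=(\xi,\lambda,\eta,1)$ we have
\begin{equation}\label{eq:value}
\scal l{p_c}=4H+\frac{\xi^2-(\xi-c)^2}{8H}-\Big(1-\frac{b\lambda}H\Big)d(c).
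\end{equation}

The target $\cS$ is the closed convex hull of $\cS_0$ and all $\Gamma_k$, $k\ge k_0$, formed in the original coordinates. Each $\Gamma_k$ lies between its face and the parabola, so $\cS\subset[-1,1]^n$. In the local coordinates for our fixed $k$, every generating point outside $\Gamma$ has $|w|\ge b$ and $z\le b^2-w^2\le-b(|w|-b)$. It therefore lies in $N$. So $\cS=\co(\Gamma\cup\cS')$, where $\cS'\subset N$ is convex, compact and contains the corners. Note that $\Gamma\cap N=\emptyset$.

\emph{Step 3: the directions.}
Let $\mathcal M$ be the set of unit vectors, in the original coordinates, which lie on one of the hyperplanes $\xi=\gamma(q+\frac12)\zeta$, $q\in\Z$. A rotation in the $(\xi,\zeta)$-plane shows that every unit vector is within $\gamma/2$ of $\mathcal M$. So a maximal $\frac\varepsilon2$-separated subset $L'$ of $\mathcal M$ is an $\varepsilon$-net with $O(\varepsilon^{1-n})$ elements. Let $L''$ consist of the directions given in local coordinates by
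\[
(\xi,H/b,0,1),\qquad \xi\in\sigma\Z\setminus\gamma\Z,\quad|\xi|\le2 .
\]
We put $L^{(k)}=L'\cup L''$. For $K\le1/\varepsilon$ we have $m=1$, and $L''$ has $O(K/\varepsilon)=O(\varepsilon^{-2})$ elements. This proves the last assertion of the theorem.

\emph{Step 4: the points which survive.}
Let $Y_i$ be the image of the points selected at time $t_i$ under the map $y\mapsto e^{-At_i}y-3t_ie_n$, in local coordinates. In this frame a direction $(\xi,\lambda,\eta,\zeta)$ of the net acts as $(\xi+t_i\zeta,\lambda,\eta,\zeta)$. Denote the set of these directions by $L_i$. Then $Y_i$ consists of extreme supporting points of $\co Y_{i-1}+W_i$ for the directions in $L_i$. Here $Y_{-1}=\Gamma\cup\cS'$, $W_0=\{0\}$, and for $i\ge1$ the set $W_i$ is
\[
\int_{[t_{i-1},t_i]}e^{-As}(U-3e_n)\,d\mu_i(s),
\]
transformed by the linear part of the change of coordinates. For a control $(x,w,v,z)\in U$ the last local coordinate of the integrand is
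\[
z-3+2\bar ww-sx\le-(|x|+|w|+\norm v_1).
\]
Hence $0\in W_i\subset C_b$. We prove the following statements by induction on $i\ge0$.
\begin{enumerate}
\item[(A)] If $p\in Y_i\cap\Gamma$, then $p\in Y_{i-1}$, and $p$ maximizes over $Y_{i-1}$ some direction $(\xi,\lambda,\eta,1)\in L_i$ with
\begin{equation}\label{eq:window}
|\xi|+b|\lambda|+\norm\eta_1\le8H .
\end{equation}
\item[(B)] $Y_i\subset\Gamma\cup N$, and $Y_i$ contains all corners.
\item[(C)] $Y_i$ contains every $p_c\in\Gamma$ with $c\notin\{t_0,\dots,t_i\}+\gamma\Z$.
\end{enumerate}
Statements (B) and (C) are true for $i=-1$. Assume that they hold for $i-1$. The point selected for $l\in L_i$ has the form $p+u$, where $p\in Y_{i-1}$ and $u\in W_i$ maximize $l$ over these sets. If $p\in N$, then $p+u\in N$. If $p\in\Gamma$, comparison with the corners gives
\[
|\xi|+b|\lambda|+\norm\eta_1\le\scal lp\le\tfrac12(|\xi|+b|\lambda|)+\zeta z ,
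\]
where $z\in(0,4H]$ is the last coordinate of $p$. This forces $\zeta>0$, and \eqref{eq:window} follows after scaling to $\zeta=1$. As $8H<b^2$, the direction is steep, so $u=0$. This proves (A) and the inclusion in (B).

The ratio $\varepsilon/b$ is small if $k_0$ is large. Hence, for each pattern of signs, $L_i$ contains a direction $(\xi,\lambda,\eta,1)$ whose first $n-1$ entries have these signs and moduli in $(b/4,b)$. It is steep and violates \eqref{eq:window}. Its only supporting point is therefore the corner with the same signs. This completes (B).

If $c$ is as in (C), then $p_c\in Y_{i-1}$, and $L_i$ contains the steep direction $l=(c,H/b,0,1)$. For this direction the last term in \eqref{eq:value} vanishes. So $p_c$ is its only maximizer in $\Gamma$, with a value of at least $4H$. Its maximum on $N$ is $|c|+H\le3H$. Thus $p_c$ is selected, and (C) holds.

\emph{Step 5: the points which are lost.}
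Let $0\le j<J$, $i=jm$ and $c\in t_i+\gamma\Z$ with $|c|\le H$. We claim $p_c\notin Y_i$. Suppose the contrary, and let $l=(\xi,\lambda,\eta,1)$ be the direction given by (A).

\emph{Case 1: $l$ comes from $L''$.} Then $\lambda=H/b$ and $\xi\in\sigma\Z\setminus\{c\}$. The numbers $c\pm\sigma$ are odd multiples of $\sigma$, so $p_{c\pm\sigma}\in Y_{i-1}$ by (C). One of these numbers is closer to $\xi$ than $c$ is. By \eqref{eq:value}, $p_c$ is not a maximizer.

\emph{Case 2: $l$ comes from $L'$.} Then $\xi\in t_i+\gamma(\Z+\frac12)$, so $|\xi-c|\ge\gamma/2$. Let $c'$ be the point of $t_{i+m}+\gamma\Z$ next to $c$ on the side of $\xi$. By \eqref{eq:phase}, $|c'-c|=\theta\gamma$ with $\frac13\le\theta\le\frac23$. We have $|c'|\le2H$ and $i+m\le K$, so $p_{c'}\in Y_{i-1}$ by (C). Moreover,
\[
(\xi-c)^2-(\xi-c')^2=\theta\gamma\,(2|\xi-c|-\theta\gamma)\ge\theta(1-\theta)\gamma^2\ge\frac{2H^2}{9J}.
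\]
Also $d(c')-d(c)=H/(400J)$, and $|1-b\lambda/H|\le9$ by \eqref{eq:window}. Now \eqref{eq:value} gives
\[
\scal l{p_{c'}-p_c}\ge\frac H{36J}-\frac{9H}{400J}>0 .
\]
Again $p_c$ is not a maximizer. The claim is proved, and by (A) the point $p_c$ does not reappear later.

\emph{Step 6: the error.}
By (B) and step 5, each point of $Y_K$ lies in $N$ or is a point $p_c$ with $|c|>H$ or $d(c)=H/400$. So $z\le4H-H/400$ on $\co Y_K$. On the other hand $p_0=4He_n$ belongs to the target. The constant control $3e_n$ moves it along $p_0+3te_n$, so that $p_0+3e_n\in R_K\cap\cR(1)$. In the moving frame this point has $z=4H$. As an affine function of the original coordinates at time $1$, the coordinate $z$ has a gradient of norm $\sqrt{2+4\bar w^2}<3$. Hence the distance of $p_0+3e_n$ from $P_K$ is at least $H/1200$, and (i) follows from \eqref{eq:H}.

The point $y_s=p_0+(3-s)e_n$ lies outside $P_K$ for $s<H/400$. It lies in $P_K$ for $s=4H$, because $0\in F\subset\co Y_K$. So $y_s\in\partial P_K$ for some $s\in[H/400,4H]$. The trajectory above reaches $y_s$ at time $1-s/3\le1-H/1200$. This proves (ii).
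\end{proof}

\begin{Remark}
The directions in $L''$ lie very close together. For $n\ge5$ and $K\le1/\varepsilon$ this can be avoided. The entries $\xi$ in $L''$ then fall into $4K+1$ classes modulo $\gamma$. Give each class its own component $\eta=\frac\gamma8(q_1,q_2,0,\dots,0)$ with integers $|q_1|,|q_2|\le2\sqrt K$. The values \eqref{eq:value} do not change, and $\norm\eta_1\le H/2$. In the proof of (C) the bound $3H$ becomes $\frac72H$, which is still below $4H$. The new set $L''$ is $c_0\varepsilon$-separated for an absolute constant $c_0\in(0,\frac12]$. Extend it by elements of $\mathcal M$ as long as this separation can be kept. The result is an $\varepsilon$-net to which the proof applies. So in this range the lower bound holds for quasi-uniform nets as well.
\end{Remark}

\subsection{Consequences for the minimum time function}

We finally return to the coupling of time and space discretization used in \cite{BL1}. Now the number of level sets may be as large as the number of time steps.

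\begin{Corollary}\label{cor:time}
Consider discretizations of \eqref{eq:system} on $[0,t_f]$ with step sizes $h\le1$ which satisfy Assumptions~\ref{ass} with a common bound $a$. Suppose that, for some $p\ge1$ and $C_0>0$,
\[
K\le t_f/h,\qquad \varepsilon\le C_0h^p,\qquad \dH(R_i,\cR(t_i))\le C_0h^p\quad(i=0,\dots,K).
\]
Put $q=p$ if $n=2$ and the reductions are extremal, or if all $\cR(t)$, $0\le t\le t_f$, are strongly convex with a common radius. Otherwise put $q=p-\frac12$. Then there is $C$, independent of $h$ and $K$, with
\begin{equation}\label{eq:order}
\dH(P_i,\cR(t_i))\le Ch^q\quad(i=0,\dots,K).
\end{equation}
Assume moreover that the reachable sets are strictly expanding, and that $T$ has a nondecreasing modulus of continuity $\omega$ on a convex set containing $\cR(t_f)$ and all $P_i$. Then
\begin{equation}\label{eq:time}
|T(y)-t_i|\le\omega(Ch^q)\quad\text{for all }y\in\partial P_i,\ i=1,\dots,K .
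\end{equation}
For $n\ge3$ the exponent $p-\frac12$ cannot be increased in either estimate, even for extremal reductions and Lipschitz continuous $T$.
\end{Corollary}

\begin{proof}
The diameters of the $R_i$ are uniformly bounded. In Theorem~\ref{thm:general} we have $E\le(2K+1)\varepsilon^2=O(h^{2p-1})$ and also $E\le\varepsilon^2+2a\varepsilon=O(h^p)$. So \eqref{eq:order} follows from \eqref{eq:general}, from Theorem~\ref{thm:plane}, or from \eqref{eq:strong} with $R^*=\cR(t_i)$, according to the case.

A point $y\in\partial P_i$ has distance at most $\dH(P_i,\cR(t_i))$ from $\partial\cR(t_i)$. This is clear if $y\notin\cR(t_i)$. Otherwise follow an outer normal of $P_i$ at $y$ until it leaves $\cR(t_i)$. Strict expansion gives $T=t_i$ on $\partial\cR(t_i)$, and \eqref{eq:time} follows.

For the last statement use Theorem~\ref{thm:lower} with exact integrals $V_i$, $h=2^{-k}$, $K_k=1/h$ and $\varepsilon_k=h^p$. Then $\Delta_k=h^{p-1/2}/4800$.
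\end{proof}

\begin{Remark}
The passage from \eqref{eq:order} to \eqref{eq:time} is that of \cite[Theorem~3.7]{BL1}. As shown there, linear interpolation on simplices of diameter at most $\Delta_\Gamma$ adds only the term $\omega(\Delta_\Gamma)$. For fixed $K$ our estimates agree with \cite[Proposition~3.5]{BL1}. With extremal reductions, the constant of that proposition can be chosen independently of $K$ for $n=2$, but in general not for $n\ge3$. To keep the order $p\ge1$ with $K\sim1/h$ in any dimension, it suffices to take $\varepsilon\sim h^{p+1/2}$, whereas the summed estimate would ask for $\varepsilon\sim h^{p+1}$.
\end{Remark}

\begin{thebibliography}{99}

\bibitem{BBCG} R. Baier, C. B\"uskens, I. A. Chahma and M. Gerdts. Approximation of reachable sets by direct solution methods of optimal control problems. \emph{Optim. Methods Softw.} 22 (2007), 433--452.

\bibitem{BL1} R. Baier and T. T. T. Le. Construction of the minimum time function via reachable sets of linear control systems. Part 1: Error estimates. arXiv:1512.08617, 2015.

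\bibitem{BL2} R. Baier and T. T. T. Le. Construction of the minimum time function via reachable sets of linear control systems. Part 2: Numerical computations. arXiv:1512.08630, 2015.

\bibitem{BL3} R. Baier and T. T. T. Le. Construction of the minimum time function for linear systems via higher-order set-valued methods. arXiv:1805.02507, 2018.

\bibitem{BLem} R. Baier and F. Lempio. Computing Aumann's integral. In \emph{Modeling Techniques for Uncertain Systems}, Progr. Systems Control Theory 18, 71--92. Birkh\"auser, 1994.

\bibitem{CL} M. G. Crandall and P.-L. Lions. Two approximations of solutions of Hamilton--Jacobi equations. \emph{Math. Comp.} 43 (1984), 1--19.

\bibitem{EGR} A. Ernst, L. Gr\"une and J. Rieger. A linear programming approach to approximating the infinite time reachable set of strictly stable linear control systems. arXiv:1902.05239.

\bibitem{FF} M. Falcone and R. Ferretti. \emph{Semi-Lagrangian Approximation Schemes for Linear and Hamilton--Jacobi Equations}. SIAM, 2014.

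\bibitem{GLM} A. Girard, C. Le Guernic and O. Maler. Efficient computation of reachable sets of linear time-invariant systems with inputs. In \emph{Hybrid Systems: Computation and Control}, Lecture Notes in Comput. Sci. 3927, 257--271. Springer, 2006.

\bibitem{Kuhn} W. K\"uhn. Rigorously computed orbits of dynamical systems without the wrapping effect. \emph{Computing} 61 (1998), 47--67.

\bibitem{LG} C. Le Guernic and A. Girard. Reachability analysis of linear systems using support functions. \emph{Nonlinear Anal. Hybrid Syst.} 4 (2010), 250--262.

\bibitem{SL} M. Serry and J. Liu. Under-approximate reachability analysis for a class of linear systems with inputs. arXiv:2112.13503.

\bibitem{Var} P. Varaiya. Reach set computation using optimal control. In \emph{Verification of Digital and Hybrid Systems}, 323--331. Springer, 2000.

\bibitem{WKBA} M. Wetzlinger, N. Kochdumper, S. Bak and M. Althoff. Fully-automated verification of linear systems using inner- and outer-approximations of reachable sets. arXiv:2209.09321.

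\end{thebibliography}

\end{document}
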